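# On the Class Probabilities Learned by Smooth Convex Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth convex surrogates are widely believed to learn the conditional label distribution, even when only a class prediction is wanted. With more than two classes, this has been assumed or checked for particular families. We determine exactly how much of the belief is true for losses that treat the labels symmetrically. Call a set of labels a *light tail* if its total probability is less than that of each remaining label. We show that a nondegenerate smooth convex loss determines every class probability outside a light tail. Conversely, every light tail is forgotten by some infinitely differentiable, strongly convex, consistent loss. Thus the largest class probability is always learned, while the full distribution need not be. Next, we show that a smooth convex equivariant loss is consistent as soon as it is consistent on noiseless labels. Finally, we answer a question of Wang and Scott on whether a negative derivative at zero suffices for multiclass calibration.

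## 1. Introduction

Suppose a classifier is trained by minimizing a convex surrogate, and we later ask how likely its prediction is to be right. With cross entropy, the optimal scores contain the answer. With the hinge loss, they do not. For two classes the difference is explained by differentiability (Bartlett & Tewari, 2007; Reid & Williamson, 2010).

The same explanation is commonly given for many classes. Ramaswamy et al. (2015) and Finocchiaro et al. (2022) motivate piecewise linear surrogates on the grounds that smooth ones typically learn the whole label distribution, which is more than the task requires. Nowak-Vila et al. (2019, Section 3.1) build their theory of smooth surrogates on an injective link from probabilities to scores. They remark that injectivity is closely related to smoothness, but leave the relation unformalized. This leaves a basic problem open: *which class probabilities is a smooth convex surrogate forced to learn?* We solve it for losses that treat the labels symmetrically, as the standard multiclass losses do.

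**Main Contributions.** Our results are the following.

- We show that two distributions can be confused by a nondegenerate, smooth, convex, symmetric loss if and only if they differ only on a light tail (Theorem 1). The prediction dimension is arbitrary, and minimizers need not be unique or even exist.
- We give one estimator that recovers all the other class probabilities from any such loss (Theorem 2). We also show that a top-$k$ calibrated loss of this kind learns the $k$ largest probabilities whenever more than $k$ labels are possible.
- We prove that a smooth convex equivariant loss is classification calibrated if and only if it is calibrated at a single point mass (Theorem 3).
- Wang & Scott (2024) ask whether their hypothesis of an everywhere negative gradient can be reduced to negativity at zero, as in the binary case. We show that negativity at zero is necessary and sufficient for distributions of full support (Theorem 4). We also show that no condition near zero decides the remaining distributions.

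### 1.1 Notation

There are $M\ge2$ labels, forming the set $[M]$. The probability simplex is $\Delta_M$, and $\Delta_M^\circ$ consists of its points of full support. We write $e_i$ for a basis vector, $\mathbf 1_A$ for the indicator vector of $A$, and $\eta(A)=\sum_{i\in A}\eta_i$. A permutation acts by $(\sigma v)_{\sigma(i)}=v_i$, and $\tau_{ij}$ swaps $i$ and $j$.

A loss $\psi$ consists of functions $\psi_y:\mathbb R^d\to[0,\infty)$ for $y\in[M]$. It is convex or differentiable if each $\psi_y$ is. Its conditional risk, optimal risk and regret are

$$L(s,\eta)=\sum_y\eta_y\psi_y(s),\qquad L^*(\eta)=\inf_sL(s,\eta),\qquad R(s,\eta)=L(s,\eta)-L^*(\eta).$$

A sequence $s^{(n)}$ is *minimizing for* $\eta$ if $R(s^{(n)},\eta)\to0$.

The function $L^*$ is an infimum of linear functions, so it is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2). Hence $L^*$ is continuous.

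When $d=M$, the loss is *calibrated at* $\eta$ if

$$\inf\{L(s,\eta):s_j=\max_is_i\}>L^*(\eta)\quad\text{whenever }\eta_j<\max_i\eta_i.$$

It is *calibrated* if this holds at every $\eta$. This is the standard condition for consistency of the argmax classifier (Zhang, 2004; Tewari & Bartlett, 2007).

### 1.2 Related Work

Williamson et al. (2016) characterize the multiclass losses that are reparametrized proper losses, in terms of the geometry of their attainable loss vectors. Finocchiaro et al. (2022) note that the distribution is learned when $L^*$ is strictly concave, and that this is so for most smooth surrogates. These conditions must be checked for each loss. To our knowledge, no earlier result says what follows from smoothness, convexity and symmetry alone.

For calibration, Bartlett et al. (2006) show that a convex binary margin loss is calibrated exactly when it has a negative derivative at zero. Tewari & Bartlett (2007) give a geometric multiclass criterion. Khurana et al. (2025) give criteria for differentiable losses whose components have nonempty compact sets of minimizers. Both involve all distributions. Wang & Scott (2024) give a directly checkable sufficient condition, which requires an everywhere negative gradient among other regularity assumptions.

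Our key idea comes from Yang & Koyejo (2020, Section 6). To pass from top-$k$ to top-$k'$ calibration, they average two class probabilities, compare the two gradients at the resulting tie, and move mass from one label to the other. They mention the binary derivative test as motivation, and do not study probability estimation. We apply their tie argument to every pair of labels on a level set, which turns out to determine the level set completely. The inequality defining a light tail also appears in their paper, as the regime in which one of the top-$k$ hinge losses is calibrated.

We use two other known ingredients. Level sets are described by linear equations in the gradients, as in Ramaswamy & Agarwal (2016). Gradients are constant on sets of minimizers, as in Mangasarian (1988).

## 2. Confusion and light tails

We first specify the class of losses.

**Definition 1 (Symmetry).** A loss is *symmetric* if $L^*(\sigma\eta)=L^*(\eta)$ for all $\sigma$ and $\eta$. It is *equivariant* if $d=M$ and $\psi_{\sigma(y)}(\sigma s)=\psi_y(s)$ for all $\sigma,s,y$.

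Equivariant losses are symmetric. Losses with a sum-to-zero constraint are included by first subtracting the mean score.

**Definition 2 (Smoothness).** A convex loss is *smooth* if, for every $y$ and $c$,

$$\sup\{\psi_y(s+h)+\psi_y(s-h)-2\psi_y(s):\ \psi_y(s)<c,\ \|h\|\le t\}=o(t)\quad\text{as }t\downarrow0.$$

An empty supremum is read as zero. For a convex function, the condition means differentiability that is uniform on each sublevel set. It holds for losses with Lipschitz gradient, for differentiable losses with bounded sublevel sets, and for sums of exponentials of affine functions. It is preserved by sums and by composition with linear maps.

**Definition 3 (Confusion).** A loss *confuses* $\eta\ne\eta'$ if some sequence is minimizing for both. A symmetric loss is *nondegenerate* if it does not confuse $e_1$ and $e_2$.

A calibrated symmetric loss is clearly nondegenerate. Confusion depends only on $L^*$. To see this, put

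$$J(\eta,\eta')=L^*\Big(\frac{\eta+\eta'}2\Big)-\frac{L^*(\eta)+L^*(\eta')}2\ge0.$$

Then

$$R(s,\eta)+R(s,\eta')=2R\Big(s,\frac{\eta+\eta'}2\Big)+2J(\eta,\eta').\tag{1}$$

So $\eta$ and $\eta'$ are confused exactly when $J(\eta,\eta')=0$, that is, when $L^*$ is affine on the segment joining them.

**Definition 4 (Light tail).** A set $A\subsetneq[M]$ with $|A|\ge2$ is a *light tail* of $\eta$ if $\eta(A)<\eta_l$ for every $l\notin A$. For any $A\subseteq[M]$, let

$$\Lambda(\eta,A)=\{\xi\in\Delta_M:\xi_l=\eta_l\text{ for all }l\notin A\}.$$

For example, $\{2,3\}$ is a light tail of $(0.6,0.3,0.1)$, whereas $(0.5,0.3,0.2)$ has none. A most likely label never belongs to a light tail. We can now state the main result.

**Theorem 1.** *For distinct $\eta,\eta'\in\Delta_M$, the following are equivalent.*

1. *Some smooth, convex, symmetric, nondegenerate loss confuses $\eta$ and $\eta'$.*
2. *$\eta'\in\Lambda(\eta,A)$ for a light tail $A$ of $\eta$.*
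3. *$\eta$ and $\eta'$ have the same minimizer under some calibrated, equivariant, strongly convex, $C^\infty$ loss with Lipschitz gradient.*

The implication $3\Rightarrow1$ is immediate. We prove $1\Rightarrow2$ in this section and $2\Rightarrow3$ in Section 5.

### 2.1 Level sets

The *level set* of $s$ is $\Gamma(s)=\{\eta:R(s,\eta)=0\}$. The function $L^*$ is affine on it. For a convex differentiable loss,

$$\Gamma(s)=\Big\{\eta\in\Delta_M:\sum_y\eta_y\nabla\psi_y(s)=0\Big\}.\tag{2}$$

**Lemma 1.**

*(a) Suppose $L^*$ is affine on a convex set $C$, and $\zeta$ is in the relative interior of $C$. Then every minimizing sequence for $\zeta$ is minimizing for all $\eta\in C$.*

*(b) Suppose $\psi$ is convex and differentiable, and $\eta\in\Gamma(s)\cap\Gamma(t)$. Then $\nabla\psi_y(s)=\nabla\psi_y(t)$ whenever $\eta_y>0$.*

*Proof.* (a) Write $\zeta=\lambda\eta+(1-\lambda)\xi$ with $\lambda\in(0,1)$ and $\xi\in C$. Since $R(s,\cdot)$ is affine and nonnegative on $C$, we have $R(s,\eta)\le R(s,\zeta)/\lambda$.

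(b) The numbers $b_y=\psi_y(t)-\psi_y(s)-\langle\nabla\psi_y(s),t-s\rangle$ are nonnegative, and $\sum_y\eta_yb_y=0$. If $\eta_y>0$, then $b_y=0$, so $t$ minimizes $\psi_y-\langle\nabla\psi_y(s),\cdot\rangle$. The gradient of this function therefore vanishes at $t$. ∎

**Proposition 1.** *Let $\psi$ be convex, differentiable and symmetric, and suppose every distribution in $\Delta_M^\circ$ has a minimizer. If $\zeta\in\Gamma(s)\cap\Delta_M^\circ$, then $\Gamma(s)$ is $\{\zeta\}$, or $\Delta_M$, or $\Lambda(\zeta,A)$ for a light tail $A$ of $\zeta$.*

*Proof.* Write $\Gamma=\Gamma(s)$ and $g_y=\nabla\psi_y(s)$. By (2), a point of full support in a level set lies in its relative interior. By Lemma 1(b) and (2), two level sets that share such a point are equal.

*Step 1: each $\sigma\Gamma$ is a level set.* Let $t$ be a minimizer for $\sigma\zeta$. By symmetry, $L^*$ is affine on $\sigma\Gamma$, so Lemma 1(a) gives $\sigma\Gamma\subseteq\Gamma(t)$. The same argument gives $\sigma^{-1}\Gamma(t)\subseteq\Gamma$.

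*Step 2: if $\eta_i-\eta_j$ takes both positive and negative values on $\Gamma$, then $g_i=g_j$.* By mixing two witnesses with a little of $\zeta$, we may assume that they have full support. Some convex combination $\eta^\flat$ of them has $\eta^\flat_i=\eta^\flat_j$. The level sets $\Gamma$ and $\tau_{ij}\Gamma$ share $\eta^\flat$, so they are equal. Thus $\Gamma$ contains a witness $\eta$ together with $\tau_{ij}\eta$. Subtracting their equations in (2) gives $(\eta_i-\eta_j)(g_i-g_j)=0$.

*Step 3: there is a lightest block.* Partition the labels into *blocks* according to the value of $g_y$. By (2), moving mass within a block preserves membership in $\Gamma$. We claim that some block $A$ satisfies

$$\eta(A)\le\eta_l\qquad\text{for all }\eta\in\Gamma,\ l\notin A,\tag{3}$$

and that all other blocks are singletons.

If every block is a singleton, Step 2 shows that the coordinates are pairwise comparable as functions on $\Gamma$. Take $A=\{i\}$ for a least coordinate $i$.

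Otherwise, let $A$ be a block with $|A|\ge2$, and fix $i\in A$ and $l\notin A$. Moving the mass $\zeta_i$ elsewhere in $A$ gives a point of $\Gamma$ with $\eta_i=0<\eta_l$. By Step 2, $\eta_i\le\eta_l$ throughout $\Gamma$. Given any $\eta\in\Gamma$, move all the mass of $A$ onto $i$ and apply this inequality to obtain (3). If the block of $l$ had a second label, moving $\zeta_l$ onto that label would contradict (3), because $\zeta(A)>0$.

*Step 4: $\Gamma=\Lambda(\zeta,A)$.* The inclusion $\supseteq$ holds because $A$ is a block. For the converse, let $g_B$ be the common gradient on a block $B$. Suppose numbers $m_B\ge0$ satisfy $\sum_Bm_Bg_B=0$. They are a nonnegative multiple of the block masses of a point of $\Gamma$. So by (3), if any $m_B$ vanishes then $m_A=0$.

Given $\eta\in\Gamma$, let $r_-$ and $r_+$ be the least and greatest values of $\eta(B)/\zeta(B)$. Apply the preceding observation to

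$$m_B=\eta(B)-r_-\zeta(B)\qquad\text{and to}\qquad m_B=r_+\zeta(B)-\eta(B).$$

It gives $r_-=\eta(A)/\zeta(A)=r_+$. All the ratios are thus equal, and hence equal to $1$. The blocks other than $A$ are singletons, so $\eta\in\Lambda(\zeta,A)$. If $|A|=1$ or $A=[M]$, we are done.

*Step 5: the inequality is strict.* Let $i,j\in A$ be distinct, and suppose $\zeta_l=\zeta(A)=m$ for some $l\notin A$. For distinct $a,b\in\{i,j,l\}$, let $p^{ab}$ put mass $m$ on each of $a$ and $b$, put no mass on the rest of $A\cup\{l\}$, and agree with $\zeta$ elsewhere. By Step 1, there are $u,v$ with $\Gamma(u)=\tau_{il}\Gamma$ and $\Gamma(v)=\tau_{jl}\Gamma$. Then

$$p^{il},p^{jl}\in\Gamma(s),\qquad p^{il},p^{ij}\in\Gamma(u),\qquad p^{ij},p^{jl}\in\Gamma(v).$$

Subtracting the two equations at $u$ gives $\nabla\psi_l(u)=\nabla\psi_j(u)$. Applying Lemma 1(b) to $p^{il}$, $p^{ij}$ and $p^{jl}$ in turn, we get

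$$g_l=\nabla\psi_l(u)=\nabla\psi_j(u)=\nabla\psi_j(v)=g_j.$$

This contradicts $l\notin A$. Hence $A$ is a light tail. ∎

### 2.2 Minimizers at infinity

Many losses have no minimizer when some label has probability zero. Smoothness lets us remove this difficulty by a limiting procedure, similar in spirit to the truncations of Wang & Scott (2024).

**Lemma 2.** *For every smooth convex loss, there is a smooth convex loss with the same $L^*$ for which every distribution in $\Delta_M^\circ$ has a minimizer. It is obtained by finitely many replacements of the form $\psi_y(s)\mapsto\lim_{t\to\infty}\psi_y(s+tw)$, with $w$ independent of $y$.*

*Proof.* See Section 7. ∎

**Proposition 2.** *Let a smooth convex symmetric loss confuse $\eta$ and $\eta'$. Let $\zeta$ be their midpoint and $S$ its support. Then there is $A\subseteq S$ with $|A|\ge2$ such that $\eta,\eta'\in\Lambda(\zeta,A)$, $L^*$ is affine on $\Lambda(\zeta,A)$, and $\zeta(A)<\zeta_l$ for all $l\in S\setminus A$. If the loss is nondegenerate, then $A\ne S$.*

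*Proof.* Keep only the labels in $S$. The resulting loss is smooth, convex and symmetric. Replace it using Lemma 2, and let $s$ be a minimizer for $\zeta$. By Lemma 1(a), $\Gamma(s)$ contains both $\eta$ and $\eta'$. Proposition 1 now gives $\Gamma(s)=\Lambda(\zeta,A)$ with $A$ as stated. If $A=S$, then $L^*$ is affine on an edge of the simplex, and by symmetry the loss is degenerate. ∎

For a nondegenerate loss, $A\cup([M]\setminus S)$ is therefore a light tail of $\eta$, and $\eta'$ agrees with $\eta$ outside it. This proves $1\Rightarrow2$ in Theorem 1.

## 3. Consistent probability estimates

We next turn identifiability into estimation. Given a score $s$, report a distribution under which $s$ has least regret:

$$\hat\eta(s)\in\arg\min_{\xi\in\Delta_M}R(s,\xi).$$

We take the minimizer of least Euclidean norm. This map is measurable, since it is the pointwise limit of the continuous maps $s\mapsto\arg\min_\xi\{R(s,\xi)+\|\xi\|^2/n\}$.

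Let $(X,Y)$ have conditional label distribution $\eta(x)$. Let $T(x)$ be the set of labels that belong to no light tail of $\eta(x)$.

**Theorem 2.** *Let $\psi$ be smooth, convex, symmetric and nondegenerate. Suppose measurable functions $f_n$ satisfy $\mathbb E\,\psi_Y(f_n(X))\to\inf_f\mathbb E\,\psi_Y(f(X))$, where $f$ ranges over all measurable functions. Put $\hat\eta^{(n)}=\hat\eta(f_n(X))$. Then*

$$\mathbb E\max_{l\in T(X)}\big|\hat\eta^{(n)}_l-\eta_l(X)\big|\to0\qquad\text{and}\qquad\mathbb E\,\big|\max_l\hat\eta^{(n)}_l-\max_l\eta_l(X)\big|\to0.$$

*Proof.* Since $R(s,\hat\eta(s))\le R(s,\eta)$, identity (1) gives $J(\eta,\hat\eta(s))\le R(s,\eta)$. Let $s^{(n)}$ be minimizing for $\eta$. By continuity of $J$, every limit point $\xi$ of $\hat\eta(s^{(n)})$ has $J(\eta,\xi)=0$. By $1\Rightarrow2$ in Theorem 1, either $\xi=\eta$ or they differ only on a light tail of $\eta$. In both cases they have the same largest entry, and they agree on the labels that lie in no light tail.

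Choosing near-minimizers from a countable dense subset of $\mathbb R^d$ shows that the infimum over $f$ equals $\mathbb E\,L^*(\eta(X))$. Hence $R(f_n(X),\eta(X))\to0$ in mean. Every subsequence has a further subsequence on which this convergence is almost sure. Along it, both errors tend to zero almost surely, and bounded convergence finishes the proof. ∎

In particular, every such loss gives a consistent estimate of the conditional Bayes error. This is the quantity thresholded by the optimal rule for classification with a reject option (Chow, 1970).

### 3.1 Top-$k$ surrogates learn the top $k$ probabilities

Call $\psi$ *top-$k$ calibrated* if some decoder from $\mathbb R^d$ to $k$-subsets of $[M]$ has the following property: along every minimizing sequence for every $\eta$, the decoded set eventually has maximal $\eta$-mass.

**Proposition 3.** *Let $\psi$ be smooth, convex and symmetric.*

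1. *Suppose $\psi$ is top-$k$ calibrated and $\eta$ has more than $k$ nonzero entries. Then every distribution confused with $\eta$ has the same $k$ largest entries, at the same labels.*
2. *If $\psi$ is top-$k$ calibrated for every $k<M$, then it confuses no two distributions.*

*Proof.* Given a confused pair, take $\zeta,S,A$ from Proposition 2, and let $r=|S\setminus A|$. By Lemma 1(a), a minimizing sequence for $\zeta$ is minimizing for all of $\Lambda(\zeta,A)$. For each $a\in A$, this set contains a distribution with support $(S\setminus A)\cup\{a\}$. If $r<k$, every optimal $k$-set for that distribution contains its support. So the decoded set eventually contains all of $S$.

Top-$k$ calibration thus rules out $r<k<|S|$. In part 1 we have $|S|>k$, so $r\ge k$. The two distributions agree on the $r$ labels of $S\setminus A$, and in both these labels are strictly heavier than all others. In part 2, the choice $k=r+1<|S|$ gives a contradiction. ∎

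### 3.2 Monotone losses learn everything

A loss on $\mathbb R^M$ is *shift invariant* if $\psi_y(s+c\mathbf 1)=\psi_y(s)$ for all $c$. The next result explains why familiar examples never forget a tail.

**Proposition 4.** *Let $\psi$ be smooth, convex, symmetric, nondegenerate and shift invariant. If $\psi_y$ is nondecreasing in $s_j$ for all $j\ne y$, then $\psi$ confuses no two distributions.*

*Proof.* Suppose otherwise, and follow the proof of Proposition 2. The replacements of Lemma 2 preserve shift invariance and monotonicity. Since $\Gamma(s)=\Lambda(\zeta,A)$, two distinct labels $i,j\in A$ have the same gradient $g$ at $s$. Monotonicity for $i$ and for $j$ makes every entry of $g$ nonnegative. Shift invariance makes the entries sum to zero. Thus $g=0$ and $e_i\in\Gamma(s)$. This forces $A=S$, contrary to nondegeneracy. ∎

## 4. Calibration from noiseless labels

A nondegenerate smooth convex symmetric loss never confuses distributions with different most likely labels. To obtain calibration, it remains to check that the scores point in the right direction. Write $\tau=\tau_{12}$.

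**Lemma 3.** *Let $\psi$ be convex and equivariant. Let $K\subseteq\{\eta:\eta_1>\eta_2\}$ be convex, and suppose no $\eta\in K$ is confused with $\tau\eta$. If one member of $K$ has a minimizing sequence in the half-space $s_1\ge s_2$, then*

$$\inf_{s_1\le s_2}L(s,\eta)>L^*(\eta)\qquad\text{for all }\eta\in K.$$

*Proof.* For $\eta\in K$, let $\eta^\flat=(\eta+\tau\eta)/2$. Symmetry and $J(\eta,\tau\eta)>0$ give $L^*(\eta^\flat)>L^*(\eta)$. Hence the convex set

$$U(\eta)=\{s:L(s,\eta)<L^*(\eta^\flat)\}$$

is nonempty, and every minimizing sequence for $\eta$ eventually lies in it.

If $s_1=s_2$, then $\psi_1(s)=\psi_2(s)$, so $L(s,\eta)=L(s,\eta^\flat)\ge L^*(\eta^\flat)$. Thus $U(\eta)$ lies strictly on one side of the hyperplane $s_1=s_2$.

By continuity of $L^*$, a point of $U(\eta)$ belongs to $U(\xi)$ for all $\xi\in K$ near $\eta$. So the side is locally constant on $K$, and therefore constant. By hypothesis it is $s_1>s_2$. Consequently $s_1\le s_2$ implies $L(s,\eta)\ge L^*(\eta^\flat)>L^*(\eta)$. ∎

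Let $K_0=\{\eta:\eta_1=\max_i\eta_i>\eta_2\}$, which is convex.

**Theorem 3.** *For a smooth convex equivariant loss, the following are equivalent.*

1. *The loss is calibrated.*
2. *$\inf_{s_1\le s_2}\psi_1(s)>\inf_s\psi_1(s)$.*
3. *The loss is nondegenerate, and some $\eta\in K_0$ has a minimizing sequence with $s_1\ge s_2$.*

*Proof.* If $s_1\le s_2$, some label other than $1$ has maximal score. So calibration at $e_1$ alone implies condition 2.

Under condition 2, minimizing sequences for $e_1$ eventually have $s_1>s_2$. By equivariance, those for $e_2$ eventually have $s_2>s_1$. This gives condition 3 with $\eta=e_1$.

Assume condition 3. Each $\eta\in K_0$ differs from $\tau\eta$ at label $1$, which lies in no light tail of $\eta$. By $1\Rightarrow2$ in Theorem 1, they are not confused. So Lemma 3 applies to $K_0$. After relabeling, it gives $\inf_{s_i\le s_j}L(s,\eta)>L^*(\eta)$ whenever $\eta_i=\max_l\eta_l>\eta_j$. This implies calibration. ∎

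For example, suppose a smooth convex equivariant loss bounds the zero-one error from above, with ties counted as errors. If it takes any value below $1$, it is calibrated. Smoothness matters here. The Crammer–Singer hinge loss satisfies condition 2 and works on separable data, yet it is inconsistent for $M\ge3$ (Zhang, 2004; Long & Servedio, 2013).

### 4.1 The derivative at zero

Wang & Scott (2024) study the equivariant, shift invariant losses. These have the form $\psi_1(s)=\phi(s_1-s_2,\dots,s_1-s_M)$ for a symmetric function $\phi$. Their theorem requires $\nabla\phi$ to have negative entries everywhere. In their Section 1.1 they leave open whether the gap with the binary condition, negativity at zero only, can be closed.

By symmetry of $\phi$, negativity at zero is equivalent to $\theta<0$, where

$$\theta=\frac{\partial\psi_1}{\partial s_1}(0).$$

**Theorem 4.** *A convex, differentiable, equivariant, shift invariant loss is calibrated at every $\eta\in\Delta_M^\circ$ if and only if $\theta<0$.*

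*Proof.* See Section 7. ∎

For $M\ge3$, no condition on a neighborhood of zero can decide calibration on all of $\Delta_M$. Let $u=s-\bar s\mathbf 1$, where $\bar s$ is the mean score, and compare

$$\psi_y(s)=e^{-u_y}\qquad\text{and}\qquad\tilde\psi_y(s)=e^{-u_y}+(\|u\|^2-1)_+^2.$$

Both losses are smooth, convex, equivariant and shift invariant, and they agree near zero. The first tends to $0$ along $s=t(e_1+e_2)$ when $y=1$, so it fails condition 2 of Theorem 3. Its inconsistency was observed by Tewari & Bartlett (2007).

The second has bounded sublevel sets in $u$. At a minimizer of $\tilde\psi_1$,

$$e^{-u_1}(e_1-\mathbf 1/M)=4(\|u\|^2-1)_+\,u,$$

so $u_1>u_2$. By compactness, condition 2 holds, and $\tilde\psi$ is calibrated. Thus the derivative test is exact on the open simplex. For smooth losses, Theorem 3 is its replacement on the closed simplex.

## 5. A smooth loss that forgets a light tail

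We now prove $2\Rightarrow3$ in Theorem 1. If $\Lambda(\eta,A)$ contains two distinct points, then $\eta(A)>0$, so the following suffices.

**Proposition 5.** *Let $A$ be a light tail of $\eta$ with $m=\eta(A)>0$. Then $\Lambda(\eta,A)$ is a level set of a calibrated, equivariant, strongly convex, $C^\infty$ loss with Lipschitz gradient.*

*Proof.* Define $a\in\mathbb R^M$ by $a_l=m$ on $A$ and $a_l=\eta_l$ off $A$. Because the tail is light, $A$ is exactly the set of smallest coordinates of $a$. Let $O$ be the set of permutations of $a$. For $t\in O$, put $A(t)=\{i:t_i=m\}$ and

$$v_y(t)=\begin{cases}\mathbf 1_{A(t)}&y\in A(t),\\ e_y&y\notin A(t),\end{cases}\qquad \ell_{y,t}(s)=-t_y+\big\langle \tfrac12t-v_y(t),\,s-t\big\rangle.$$

Let $t,u\in O$. All coordinates of $u$ are at least $m$, so $\langle v_y(t),u-t\rangle\ge u_y-t_y$. Also $\|u\|=\|t\|$, so $\langle t,u-t\rangle=-\frac12\|u-t\|^2$. Therefore

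$$\ell_{y,t}(u)\le-u_y-\tfrac14\|u-t\|^2=\ell_{y,u}(u)-\tfrac14\|u-t\|^2.$$

Hence there is $\varepsilon>0$ such that $F_y=\max_{t\in O}\ell_{y,t}$ equals $\ell_{y,u}$ within distance $\varepsilon$ of each $u\in O$.

Let $\rho$ be a radial $C^\infty$ probability density supported in the ball of radius $\varepsilon/2$, and set

$$\psi_y(s)=(F_y*\rho)(s)+\tfrac14\|s\|^2+C.$$

Each $F_y$ is convex and Lipschitz. So $\psi$ is $C^\infty$ and strongly convex, has Lipschitz gradient, and is nonnegative for large $C$. It is equivariant because $\ell_{\sigma(y),\sigma t}(\sigma s)=\ell_{y,t}(s)$.

We have $\nabla\psi_y(a)=a-v_y(a)$. For $\xi\in\Delta_M$, it follows that

$$\sum_y\xi_y\nabla\psi_y(a)=\sum_{l\notin A}(\eta_l-\xi_l)e_l+\big(m-\xi(A)\big)\mathbf 1_A.$$

By (2), $\Gamma(a)=\Lambda(\eta,A)$.

It remains to check calibration. The unique minimizer $z$ of $\psi_1$ is fixed by all permutations that fix label $1$. Suppose $e_1$ and $e_2$ were confused. By strong convexity, their common minimizing sequence would converge to both $z$ and $\tau z$. Then $z$ would be a constant vector minimizing every $\psi_y$. This is impossible, since the unique minimizer for $\eta$ is the nonconstant vector $a$. So $\psi$ is nondegenerate.

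Relabel so that $1$ is a most likely label and $2\in A$. Then $\eta\in K_0$ and $a_1>a_2$, and Theorem 3 shows that $\psi$ is calibrated. ∎

The proof of Theorem 3 used only the implication $1\Rightarrow2$ of Theorem 1. So Theorem 1 is now fully proved.

### 5.1 The hypotheses are needed

Table 1 shows that the implication $1\Rightarrow2$ fails if a structural hypothesis is removed. None of these losses confuses two point masses.

**Table 1.** Losses that confuse more than light tails. In rows 2 and 3, the two signs correspond to the two labels.

| Loss | Hypothesis removed | $L^*(\eta)$ |
|---|---|---|
| $1-e^{s_y}/\sum_je^{s_j}$ | Convexity | $1-\max_i\eta_i$ |
| $(1\mp u)_+$ | Differentiability | $2\min_i\eta_i$ |
| $e^v\log\big(1+\exp(e^{-v}(1\mp u))\big)$ | Uniformity in Definition 2 | $2\min_i\eta_i$ |
| $(s-y)^2$, with $s\in\mathbb R$ and $M=3$ | Symmetry | $\operatorname{Var}_\eta(Y)$ |

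The third loss is a $C^\infty$ function of $(u,v)\in\mathbb R^2$. It equals $\max_{p\in[0,1]}\{p(1\mp u)+e^vh(p)\}$, where $h\ge0$ is the binary entropy. So it is convex, and it decreases to the hinge loss as $v\to-\infty$.

The first three losses confuse any two distributions that share a most likely label. The last confuses $e_2$ with $(e_1+e_3)/2$.

## 6. Conclusion

We determined which class probabilities are learned by every nondegenerate smooth convex symmetric surrogate. Such a loss can forget only how mass is divided within a light tail, and each light tail can be forgotten. The same structure reduces calibration of smooth convex equivariant losses to one inequality for noiseless labels. It also identifies the scope of the derivative test at zero.

Our estimation results are qualitative. Rates under bounds on the curvature, and a description of what asymmetric calibrated losses must learn, are natural next questions.

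## 7. Additional Proofs

Both proofs use two standard facts (Rockafellar, 1970, Theorems 8.4 and 8.6). An unbounded closed convex set contains a ray. If a finite convex function on $\mathbb R^d$ is bounded above on a ray with direction $w$, then it is nonincreasing in the direction $w$ from every point. Throughout, $\Phi=\sum_y\psi_y$.

**Lemma 2.** *For every smooth convex loss, there is a smooth convex loss with the same $L^*$ for which every distribution in $\Delta_M^\circ$ has a minimizer. It is obtained by finitely many replacements of the form $\psi_y(s)\mapsto\lim_{t\to\infty}\psi_y(s+tw)$, with $w$ independent of $y$.*

*Proof.* Let $N$ be the subspace of directions along which every $\psi_y$ is constant. Suppose first that $\Phi$ has bounded sublevel sets on $N^\perp$. For $\eta\in\Delta_M^\circ$, so does $L(\cdot,\eta)\ge(\min_y\eta_y)\Phi$, and its minimum is attained.

Otherwise, $\Phi$ is bounded on a ray with direction $w\in N^\perp\setminus\{0\}$. Since $0\le\psi_y\le\Phi$, each $\psi_y$ is nonincreasing in the direction $w$. Define

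$$\psi'_y(s)=\lim_{t\to\infty}\psi_y(s+tw).$$

This loss is finite, nonnegative and convex. Its conditional risk is $\inf_tL(s+tw,\eta)$, so it has the same $L^*$.

If $\psi'_y(s)<c$, then $\psi_y(s+tw)<c$ for large $t$. The bound in Definition 2 therefore passes to the limit, and $\psi'$ is smooth. Finally, $\psi'$ is constant along $N+\mathbb Rw$. So the dimension of $N$ increases, and the procedure stops after at most $d$ replacements. ∎

**Theorem 4.** *A convex, differentiable, equivariant, shift invariant loss is calibrated at every $\eta\in\Delta_M^\circ$ if and only if $\theta<0$.*

*Proof.* Fix $\eta^0=(p,q,\dots,q)\in\Delta_M^\circ$ with $p>q$, and put $G(t)=L(te_1,\eta^0)$. Averaging a score over the permutations that fix label $1$ does not increase its risk under $\eta^0$. Together with shift invariance, this gives $L^*(\eta^0)=\inf_tG(t)$.

By equivariance and shift invariance,

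$$\sum_y\partial_1\psi_y(0)=\sum_y\partial_y\psi_1(0)=0.$$

Hence $G'(0)=(p-q)\theta$. If $\theta\ge0$, the convex function $G$ has a minimizing sequence with $t\le0$. Label $2$ has maximal score along it, so the loss is not calibrated at $\eta^0$.

Now let $\theta<0$. Then $\eta^0$ has a minimizing sequence with $s_1\ge s_2$.

We claim that $\Phi$ has bounded sublevel sets on $\mathbf 1^\perp$. Otherwise, the convex cone of directions in which $\Phi$ is nonincreasing contains some nonzero $w\in\mathbf 1^\perp$. It then contains every $\sigma w$. These vectors sum to zero, so the cone contains their span. Some $w-\tau_{ij}w$ is a nonzero multiple of $e_i-e_j$, so by permuting we see that the span is all of $\mathbf 1^\perp$. Thus $\Phi$ is constant. Each $\psi_y$ is then bounded and convex, hence constant, contrary to $\theta<0$.

By the claim, every distribution in $\Delta_M^\circ$ has a minimizer, and Proposition 1 applies. No level set equals $\Delta_M$. Indeed, the common minimizers of all the $\psi_y$ form a convex set invariant under permutations and shifts. If it were nonempty it would contain $0$, giving $\theta=0$.

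Suppose some $\eta\in K_0\cap\Delta_M^\circ$ were confused with $\tau\eta$. By Lemma 1(a), both would lie in the level set of a minimizer for their midpoint. By Proposition 1 with $\zeta=\eta$, this level set would be $\Lambda(\eta,A)$ for a light tail $A$ of $\eta$. Since $\eta$ and $\tau\eta$ differ at label $1$, the tail would contain a most likely label, which is impossible.

Lemma 3 therefore applies to $K_0\cap\Delta_M^\circ$, which contains $\eta^0$. After relabeling, it gives calibration at every point of $\Delta_M^\circ$. ∎
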